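# Exact disaggregation of seasonal long-memory time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal aggregation replaces $m$ consecutive observations by their sum, and no linear method can undo it. We ask whether a nonlinear method can. The underlying series is a stationary causal seasonal autoregressive fractionally integrated moving-average (SARFIMA) process with known parameters. Its innovations are independent and identically distributed with finite variance. They come from a density with probability $\gamma$, and from a discrete law of finite entropy otherwise. Let $g$ be the greatest common divisor of $m$ and the periods that carry a non-integer memory parameter, regular memory counting as period one. We prove that the doubly infinite sequence of exact aggregates determines the underlying series almost surely if $g=1$ and $m\gamma<1$. It does not do so if $m\gamma>1$, or if $g>1$ and $\gamma>0$. In particular, with a non-integer regular memory parameter and lattice-valued innovations, aggregation loses nothing, however large $m$ is. The threshold is the information-dimension limit of compressed sensing, reached here by a fixed time-invariant filter. The critical case $g=1$, $m\gamma=1$ is left open.

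*Keywords:* compressed sensing; entropy; information dimension; seasonal fractional integration; temporal aggregation; temporal disaggregation

## 1. Introduction

Many time series are available only as totals, such as monthly rainfall or half-hourly counts of server requests. A good deal is known about which features of a long-memory model survive in such totals. Man and Tiao [11] and Tsai and Chan [16] showed that the memory parameter does. Chan and Tsai [1] treated SARFIMA processes whose periods are multiples of the aggregation size $m$. They found the spectral density of the aggregates and its limit for large $m$, which retains the regular and seasonal memory parameters but not the fine-scale short-memory component. In motivating their work, they observed that naturally aggregated records can be difficult to disaggregate.

These results concern second moments. So do the classical disaggregation methods of Chow and Lin [3] and Wei and Stram [17], which are linear. Gong et al. [6] showed that non-Gaussian innovations can help to identify the coefficients of an autoregression from its aggregates. Our question concerns the sample path: *can the underlying series itself be a function of its aggregates?* A count of unknowns suggests that it cannot, since each aggregate gives one equation for $m$ new values.

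Information theory offers a different count. Suppose that independent variables come from a density with probability $\gamma$ and are discrete otherwise, so that $\gamma$ is their information dimension (Rényi [13]). Wu and Verdú [18] proved that $\gamma$ is the critical number of linear measurements per variable for almost lossless recovery of long blocks, using random matrices. Donoho, Javanmard and Montanari [4] reached this rate with random band-like matrices and an efficient algorithm. Haghighatshoar and Abbe [7] constructed deterministic partial Hadamard matrices that preserve the information dimension, with rows selected according to $\gamma$. Among dynamic models, Charusaie, Rini and Amini [2] computed the information dimension of ARMA processes with such innovations. Poe, Mallada and Vidal [12] characterized the invertibility of finite-dimensional linear systems with sparse inputs.

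In disaggregation, the measurement matrix can be neither designed nor randomized. It is fixed by the model, and every measurement involves an unknown infinite past. We show that, for finite-variance innovations whose discrete part has finite entropy, it nevertheless reaches the Wu–Verdú threshold $\gamma=1/m$, provided that one arithmetic condition holds. The condition is satisfied for every non-integer value of the regular memory parameter, with no exceptional set. When it fails, as it does for every ARMA model, recovery is impossible for all $\gamma>0$. We know of no earlier result on exact recovery of a long-memory path from its aggregates.

Section 2 specifies the model, and Section 3 states the main theorem. Section 4 compares linear and nonlinear disaggregation from finitely many noisy aggregates. Section 5 lists what remains open. The proofs are in the Appendix.

## 2. SARFIMA models with discrete–continuous innovations

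Let $1=s_0<s_1<\cdots<s_c$ be integers, with $c\ge0$, and let $D_0=d,D_1,\dots,D_c$ be real numbers. With $B$ the backward shift, the SARFIMA model is
$$
\phi(B)\prod_{j=1}^c\Phi_j(B^{s_j})\prod_{j=0}^c(1-B^{s_j})^{D_j}\,Y_t=\theta(B)\prod_{j=1}^c\Theta_j(B^{s_j})\,\varepsilon_t .
$$
The real polynomials $\phi,\theta,\Phi_j,\Theta_j$ equal one at the origin and have no zeros in the closed unit disc. We take the causal solution $Y_t=\sum_{k\ge0}\psi_k\varepsilon_{t-k}$, where
$$
\psi(x)=\sum_{k\ge0}\psi_kx^k=\varphi(x)\prod_{j=0}^c(1-x^{s_j})^{-D_j}
$$
and the rational function $\varphi$ collects the polynomial factors. For complex $w$, put
$$
e(w)=\sum_{j:\,w^{s_j}=1}D_j .
$$
The following two assumptions hold throughout.

**(A1)** $e(w)<1/2$ for all $w$.

This makes $(\psi_k)$ square summable. It holds, for example, when $D_0,\dots,D_c$ are non-negative with sum below $1/2$.

**(A2)** The $\varepsilon_t$ are independent, with mean zero, variance $\sigma^2\in(0,\infty)$ and common law
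$$
\mu=(1-\gamma)\mu_{\rm d}+\gamma\mu_{\rm ac},\qquad 0\le\gamma\le1 .
$$
Here $\mu_{\rm d}$ is discrete with finite Shannon entropy, and $\mu_{\rm ac}$ has a density.

No smoothness is required of the density. Centered count innovations with finite variance have finite entropy, and correspond to $\gamma=0$. Intermittent innovations, which equal zero with probability $1-\gamma$, give intermediate values. Gaussian innovations have $\gamma=1$.

## 3. Disaggregation of SARFIMA models

Fix $m\ge2$. The aggregates are
$$
X_T=\sum_{t=m(T-1)+1}^{mT}Y_t=\sum_{t\le mT}a_{mT-t}\,\varepsilon_t,\qquad a(x)=(1+x+\cdots+x^{m-1})\psi(x).
$$
We call the aggregation *lossless* if every $Y_t$ is almost surely equal to a measurable function of $X=(X_T)_{T\in\mathbb Z}$. The function may depend on the model. Since $\psi\ne0$ almost everywhere on the unit circle, each $\varepsilon_t$ lies in the closed linear span of $Y$. Losslessness is therefore equivalent to recovery of the innovations.

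Define
$$
g=\gcd\big(\{m\}\cup\{s_j:\ 0\le j\le c,\ D_j\notin\mathbb Z\}\big).
$$

**Theorem 1.** *Assume* (A1) *and* (A2).

(a) *If $g=1$ and $m\gamma<1$, the aggregation is lossless.*

(b) *If $m\gamma>1$, it is not lossless.*

(c) *If $g>1$, it is not lossless for any innovation law with $\gamma>0$. It also fails to be lossless for some finitely supported law.*

**Corollary 1.** *Assume* (A1) *and* (A2). *If $d\notin\mathbb Z$ and the innovations take values in a translate of a lattice, the aggregation is lossless for every $m$.*

**Remark 1.** In the framework of [1], each seasonal period is a multiple of $m$. Then $g=1$ if $d\notin\mathbb Z$, and $g=m$ otherwise, so the regular memory parameter alone decides whether (a) or (c) applies. For example, take $\gamma=0.1$. With $d=0.01$, the aggregation is lossless for $m\le9$ and is not lossless for $m\ge11$. With $d=0$, it is not lossless even for $m=2$.

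**Remark 2.** Seasonal memory can take the place of regular memory when the periods are not aligned with the aggregation. Consider daily data with $d=0$, $s_1=7$ and $0<D_1<1/2$. Thirty-day totals have $g=1$, and determine the daily values for every discrete innovation law satisfying (A2). Four-week totals have $g=7$, and may fail to do so.

**Remark 3.** The proofs use only that $a$ is $\psi$ times a real polynomial with constant term one. Theorem 1 therefore holds for skip sampling, where $a=\psi$. It also holds for the non-stationary models of [1], with both series replaced by their stationary differences. In that case $a=(1+\cdots+x^{m-1})^{r+1}\psi$, where $r$ is the order of regular differencing.

**Remark 4.** The mechanism behind (a) is as follows. When $g=1$, a change in a stretch of innovations always alters some aggregate, within a time proportional to the length of the stretch. Later innovations can mask the alteration. However, the continuous ones have only $m\gamma<1$ degrees of freedom per aggregate, and the discrete ones have only bounded entropy per aggregate. A fixed proportion of any ambiguity is therefore resolved at each successive time scale.

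## 4. Comparison between linear and nonlinear disaggregation

Suppose now that we observe $\tilde X_T=X_T+\tau e_T$, where the $e_T$ are independent standard normal variables, independent of $Y$. We write $H$ for entropy and $\mathrm I$ for mutual information, with natural logarithms.

**Theorem 2.** *Assume* (A1) *and* (A2).

(a) *If $g=1$ and $m\gamma<1$, then for each $t$,*
$$
\mathbb E\big(Y_t-\mathbb E[Y_t\mid\tilde X_{-n},\dots,\tilde X_n]\big)^2\to0
$$
*as $n\to\infty$ and $\tau\to0$, at any relative rate.*

(b) *The mean squared error of every affine estimator of $(Y_1,\dots,Y_m)$ from $\tilde X_{-n},\dots,\tilde X_n$ is bounded below by a positive constant that does not depend on $n$ or $\tau$.*

(c) *If $\gamma=0$ and $\tau>0$, then*
$$
\frac1m\sum_{t=1}^mH(\varepsilon_t\mid\tilde X)\ \ge\ H(\mu)-\frac1{2m}\log\Big(1+\frac{\operatorname{Var}X_1}{\tau^2}\Big).
$$

Under the conditions of (a), the efficiency of linear disaggregation relative to the conditional mean thus tends to zero. Part (c) shows the cost of this gain. To recover discrete innovations accurately, the relative noise level must be exponentially small in $m$. The fine-scale information is held in ever finer digits of the aggregates, which is why Corollary 1 is compatible with the loss of the short-memory component in the limit model of [1].

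## 5. Concluding remarks

Under (A1) and (A2), with $\gamma>0$ and $m\gamma\ne1$, aggregation of a SARFIMA process is lossless exactly when $g=1$ and $m\gamma<1$. It is lossless for all discrete innovation laws satisfying (A2) exactly when $g=1$.

We have not decided the critical case $g=1$, $m\gamma=1$. Part (a) of Theorem 1 does not cover laws with a singular continuous component or a discrete part of infinite entropy. The proof gives no rate in Theorem 2(a) and no efficient algorithm, and both would be needed for applications.

## Appendix: Proofs

Several tools come from elsewhere. The Wronskian argument in Lemma 1 is the classical zero estimate of transcendence theory [15]. Part (b) of Theorem 1 adapts the dimension count of [18] to an infinite record. The growth of entropy under convolution, used in Lemma 7, follows the approach of Lindenstrauss, Meiri and Peres [10] and Hochman [8]. The last part of Step 2 in Section A.5 is a conditional version of Furstenberg's filtering argument [5].

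### A.1. Notation and a zero estimate

Intervals consist of integers. For $I=(T_0,T_1]$, put $mI=(mT_0,mT_1]$. The space of real sequences supported on $J$ is $\mathbb R^J$. Bars denote Euclidean norm or cardinality. Constants $C$ do not depend on $n$ and may change from line to line.

Set $a_k=0$ for $k<0$, $\rho_T=(a_{mT-t})_{t\in\mathbb Z}$ and $(Ay)_T=\langle\rho_T,y\rangle$. Let $A_I$ be the submatrix of $A$ with rows in $I$ and columns in $mI$, and let $A_n=A_{(0,n]}$. These matrices act on longer sequences by restriction. Square summability gives
$$
\|A_n\|_{\rm HS}^2\le n|a|^2,\qquad b_n:=\sum_{T=1}^n\sum_{t\le0}a_{mT-t}^2=o(n). \tag{A.1}
$$

Let $S$ be the set of times at which $\varepsilon_t$ is not an atom of $\mu$. It is a Bernoulli set of density $\gamma$, meaning that it contains each integer independently with probability $\gamma$. Write $\varepsilon=\ell+v$, where $\ell=\varepsilon1_{S^c}$ and $v=\varepsilon1_S$.

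**Lemma 1.** (i) *If $g=1$, there is an integer $C_0\ge2$ with the following property.*

> **(Z)** *For every $n\ge1$ and every non-zero $y\in\mathbb R^{(0,mn]}$, we have $(Ay)_T\ne0$ for some $T\in(0,C_0n]$.*

(ii) *If $g>1$, there is a non-zero finitely supported real sequence $y$ with $Ay=0$.*

*Proof.* (i) We first show that $a(\zeta x)/a(x)$ is not rational for any $m$th root of unity $\zeta\ne1$. Suppose that it is. Passing to a power of $\zeta$, we may assume that $\zeta$ has prime order $p$. The residue of the rational function $a'/a$ at $w$ is congruent to $-e(w)$ modulo $\mathbb Z$. Hence $e(\zeta w)\equiv e(w)$ for all $w$.

Since $g=1$, some $j$ has $D_j\notin\mathbb Z$ and $p\nmid s_j$. Let $k$ be the largest such index, and let $w$ be a primitive $s_k$th root of unity. Indices with $p\mid s_j$ or $D_j\in\mathbb Z$ contribute integers to $e(w)-e(\zeta w)$. Among the other indices, only $j=k$ has $w^{s_j}=1$. None has $(\zeta w)^{s_j}=1$, because $\zeta w$ has order $ps_k$. Thus $e(w)-e(\zeta w)\equiv D_k\not\equiv0$, a contradiction.

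Now let $\zeta=e^{2\pi i/m}$ and $u_k(x)=a(\zeta^kx)$ for $0\le k<m$. These functions are linearly independent over $\mathbb C(x)$. Indeed, take a shortest relation $\sum h_k=0$, with each $h_k$ a non-zero rational multiple of $u_k$, and fix an index $l$ occurring in it. Differentiation gives the shorter relation $\sum(h_k'/h_k-h_l'/h_l)h_k=0$, whose coefficients must vanish. Then $u_k/u_l$ is rational for some $k\ne l$, which we have excluded.

Let $y(x)=\sum_{t=1}^{mn}y_tx^t\ne0$ and $f_k(x)=u_k(x)y(\zeta^kx)$. Then
$$
\sum_kf_k(x)=m\sum_T(Ay)_Tx^{mT}.
$$
Choose a polynomial $q$, with $q(0)\ne0$, such that all $qu_k'/u_k$ are polynomials. Let $L$ bound the degrees of these polynomials and of $q$. By induction, $f_k^{(i)}=u_kp_{ik}/q^i$ for polynomials $p_{ik}$ of degree at most $mn+iL$. The Wronskian of $f_0,\dots,f_{m-1}$ is therefore
$$
q^{-m(m-1)/2}\,\det(p_{ik})\prod_ku_k .
$$
It is non-zero by linear independence, and it vanishes at the origin to order at most $m^2(n+L)$.

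Suppose that $(Ay)_T=0$ for all $T\le N$. Replacing one column of the Wronskian by the sum of all columns shows that this order is at least $m(N+1)-(m-1)>mN$. Hence $N<m(n+L)$, and $C_0=m(1+L)$ suffices.

(ii) We can write $a(x)=b(x^g)P(x)/Q(x)$, with $b$ a power series and $P,Q$ real polynomials equal to one at the origin. The polynomial
$$
y(x)=xQ(x)\prod_{\zeta^g=1,\ \zeta\ne1}P(\zeta x)
$$
is real, and $a(x)y(x)$ is $x$ times a series in $x^g$. Since $g>1$ divides $m$, all coefficients of $a(x)y(x)$ at multiples of $m$ vanish. ∎

### A.2. Proof of Theorem 1(b) and (c)

For $M\ge1$, let $S_M$ be the set of $t\in S$ such that $|\varepsilon_t|\le M$ and the density of $\mu_{\rm ac}$ at $\varepsilon_t$ is at most $M$. These sets increase to $S$ almost surely.

**Lemma 2.** *Fix $J\subset(0,mn]$, a subspace $V\subset\mathbb R^J$ and a Borel set $G\subset\mathbb R^J$. Suppose that $|x-x'|\le\tau\sqrt n$ whenever $x,x'\in G$ and $x-x'\in V$. Then*
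$$
\mathbb P(J\subset S_M,\ \varepsilon_J\in G)\le C^n\tau^{\dim V},
$$
*where $C$ depends only on $m$ and $M$.*

*Proof.* The probability is at most $M^{mn}\operatorname{vol}(G\cap[-M,M]^J)$. The projection of this set on $V^\perp$ lies in a ball of radius $M\sqrt{mn}$, and each fibre lies in a ball of radius $\tau\sqrt n$. Since $\int e^{-\pi|x|^2}dx=1$, a $k$-dimensional ball of radius $r\sqrt n$ has volume at most $e^{\pi n}r^k$. Apply Fubini's theorem. ∎

*Proof of* (b). Choose $M$ and $\beta>0$ with $m\,\mathbb P(0\in S_M)>1+\beta$. Suppose that the aggregation is lossless, and put $\hat\varepsilon=\mathbb E[\varepsilon_{(0,mn]}\mid X_1,\dots,X_n]$. Martingale convergence and stationarity give $\mathbb E|\varepsilon_{(0,mn]}-\hat\varepsilon|^2=o(n)$. So there are $\tau_n\to0$ such that, with probability tending to one,
$$
|\varepsilon_{(0,mn]}-\hat\varepsilon|\le\tau_n\sqrt n\quad\text{and}\quad|S_M\cap(0,mn]|\ge(1+\beta)n. \tag{A.2}
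$$

Fix $J\subset(0,mn]$ with $|J|\ge(1+\beta)n$, and condition on the innovations outside $J$. Then $(X_1,\dots,X_n)$ is an affine function of $\varepsilon_J$, whose linear part has a kernel $V$ of dimension at least $\beta n$. Values of $\varepsilon_J$ that differ by an element of $V$ give the same $\hat\varepsilon$. Lemma 2 therefore applies, with $\tau=2\tau_n$, to the set of values satisfying the first inequality in (A.2). Summing over $J$ bounds the probability of (A.2) by $C^n(2\tau_n)^{\beta n}$ for large $n$. This tends to zero, a contradiction. ∎

*Proof of* (c). Let $y$ be given by Lemma 1(ii), with support $J$, and condition on the innovations outside $J$. Then $X$ depends on $\varepsilon_J$ only through its class modulo $\mathbb Ry$. If the aggregation is lossless, $\varepsilon_J$ lies almost surely in a Borel set that meets each line parallel to $y$ at most once. Such a set has Lebesgue measure zero, which is impossible when $\gamma>0$.

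If instead $\mu$ is uniform on $\{0\}\cup\{\pm y_t:t\in J\}$, the values $\varepsilon_J=0$ and $\varepsilon_J=y$ both have positive probability and give the same $X$. ∎

### A.3. Random columns of the aggregation matrix

In Sections A.3–A.5 we assume (Z) and $m\gamma<1$. Lemmas 3–7 use only that $S$ is a Bernoulli set of density $\gamma$.

Put $W_I=A_I\mathbb R^{S\cap mI}$. For $0\le n\le N$, let $\mathcal K(n,N)$ be the space of $y\in\mathbb R^{(0,mN]}$ that are supported on $(0,mn]\cup S$ and satisfy $A_Ny=0$. Write $\kappa(n,N)=\mathbb E\dim\mathcal K(n,N)$ and $\kappa(N)=\kappa(0,N)$. Then
$$
\mathbb E\dim W_{(0,N]}=m\gamma N-\kappa(N). \tag{A.3}
$$

**Lemma 3.** *We have $\kappa(N)=o(N)$. For each fixed $j\ge1$,*
$$
\kappa(n,C_0^jn)\le m(m\gamma)^jn+o(n).
$$

*Proof.* For a subspace $V\subset\mathbb R^I$, let $\Lambda(V)$ be the set of positions that occur as the first non-zero coordinate of a vector in $V$. Gaussian elimination gives $|\Lambda(V)|=\dim V$.

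By causality, for $T\in I=(T_0,T_1]$, the event $T\in\Lambda(W_I)$ does not depend on $T_1$. Its probability is thus a function $p_{T-T_0}$ of $T-T_0$ alone. The event grows as $T_0$ decreases, because inputs can be extended by zero. So $p_i$ is non-decreasing. By (A.3),
$$
\sum_{i=1}^Np_i=m\gamma N-\kappa(N).
$$
Consequently $p_i\le m\gamma$ for every $i$, and $\kappa(N)/N$ has a limit $\kappa_\infty$.

Let $I=(N,C_0N]$ and $V=\{(Ay)_I:y\in\mathcal K(n,N)\}$. By (Z), the map $y\mapsto(Ay)_I$ is injective on $\mathcal K(n,N)$. Splitting an element of $\mathcal K(n,C_0N)$ at time $mN$ therefore gives
$$
\dim\mathcal K(n,C_0N)=\dim(V\cap W_I)+\dim\ker\big(A_I|_{\mathbb R^{S\cap mI}}\big).
$$
The spaces $V$ and $W_I$ depend on disjoint parts of $S$, so they are independent. Also $\Lambda(V\cap W_I)\subset\Lambda(V)\cap\Lambda(W_I)$. Taking expectations,
$$
\kappa(n,C_0N)\le m\gamma\,\kappa(n,N)+\kappa((C_0-1)N). \tag{A.4}
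$$
With $n=0$, this gives $C_0\kappa_\infty\le m\gamma\kappa_\infty+(C_0-1)\kappa_\infty$, so $\kappa_\infty=0$. The second assertion follows by iterating (A.4), starting from $\kappa(n,n)\le mn$. ∎

**Lemma 4.** *Let $\Gamma$ have finitely many columns, with $\|\Gamma\|_{\rm HS}^2\le Cn$ and $\det(\Gamma^\top\Gamma)\ge e^{-Cn}$. For every $\delta>0$, at most $\delta n$ eigenvalues of $\Gamma^\top\Gamma$ are below $e^{-2C/\delta}$.*

*Proof.* The eigenvalues satisfy $\sum\log^-\lambda_i=\sum\log^+\lambda_i-\log\det(\Gamma^\top\Gamma)\le2Cn$. ∎

**Lemma 5.** *For every $\delta>0$, there are a constant $K$ and subspaces $L_n\subset\mathbb R^{S\cap(0,mn]}$, determined by $S\cap(0,mn]$, such that $\limsup_n n^{-1}\mathbb E\dim L_n\le\delta$ and*
$$
\operatorname{dist}(y,L_n)\le K|A_ny|\qquad\text{for all }y\in\mathbb R^{S\cap(0,mn]}.
$$

*Proof.* Choose $N$ with $\kappa(N)\le\delta N/2$. Divide $(0,n]$ into intervals of length $N$ and a shorter remainder. For each full interval $I$, select a non-singular square submatrix of $A_I$, with columns in $S$, of the largest possible size.

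The selected rows and columns form a block triangular square submatrix $\Gamma$ of $A_n$. Only finitely many diagonal blocks are possible, so $\det(\Gamma^\top\Gamma)\ge e^{-Cn}$. The expected number of unselected columns in $S\cap(0,mn]$ is at most $\delta n/2+mN$.

By (A.1) and Lemma 4, there is a constant $K$ such that $|A_ny|\ge|y|/K$ on a subspace of $\mathbb R^{S\cap(0,mn]}$ of expected codimension at most $\delta n+mN$. Let $L_n$ be spanned by the eigenvectors of the quadratic form $|A_ny|^2$ on $\mathbb R^{S\cap(0,mn]}$ with eigenvalues below $K^{-2}$. The min–max principle bounds its dimension by that codimension, and the stated inequality follows from the eigenvector expansion. ∎

To account for the infinite past, define, for $I=(T_0,T_1]$,
$$
U_I=\{(Ay)_I:\ y\in\ell^2(S),\ (Ay)_T=0\text{ for all }T\le T_0\}.
$$
Clearly $W_I\subset U_I$. If $I$ is the union of consecutive intervals $I_1$ and $I_2$, the definition gives
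$$
U_{I_1}\text{ is the projection of }U_I\text{ on }\mathbb R^{I_1},\qquad U_I\cap\mathbb R^{I_2}=U_{I_2}. \tag{A.5}
$$

**Lemma 6.** $\mathbb E\dim(U_I/W_I)\le\kappa(|I|)$.

*Proof.* Let $r_T$ be the distance in $\ell^2(S)$ from $\rho_T1_S$ to the closed span of $\{\rho_{T'}1_S:T'<T\}$. The sequence $(r_T)$ is stationary. By (A.5), $\dim U_I=\sum_{T\in I}1\{r_T>0\}$. In view of (A.3), it suffices to prove $\mathbb P(r_0>0)\le m\gamma$.

Fix $\delta\in(0,1)$. Let $R=\{T\in(0,n]:r_T>\delta\}$, and let $\Gamma$ have columns $\rho_T1_S$, $T\in R$. Gram–Schmidt orthogonalization gives $\det(\Gamma^\top\Gamma)\ge\delta^{2n}$, and $\|\Gamma\|^2_{\rm HS}\le n|a|^2$. By Lemma 4, at least $|R|-\delta n$ singular values of $\Gamma$ exceed some $c_\delta>0$ that does not depend on $n$.

On the other hand, $\Gamma$ differs from a matrix of rank at most $|S\cap(0,mn]|$ by a matrix of squared Hilbert–Schmidt norm at most $b_n$. Hence
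$$
|R|-\delta n\le|S\cap(0,mn]|+b_n/c_\delta^2 .
$$
Taking expectations and letting $n\to\infty$ gives $\mathbb P(r_0>\delta)\le m\gamma+\delta$. Now let $\delta\to0$. ∎

### A.4. Entropy of the discrete coordinates

Write $\pi_ny$ for the class of $A_ny$ modulo $U_{(0,n]}$. Given $S$, this is a fixed linear map. We use two standard inequalities.

The first is due to Kaimanovich and Vershik [9]. For independent, finitely valued elements $Z,F_1,\dots,F_k$ of an abelian group,
$$
H(Z+F_1+\cdots+F_k)-H(Z)\le\sum_{i=1}^k\{H(Z+F_i)-H(Z)\}. \tag{A.6}
$$

The second is the Kolmogorov–Rogozin inequality [14]. If $r\ge1$ of finitely many independent real variables have no atom of mass greater than $1-\vartheta$, then every atom of the sum of all the variables has mass at most $C(\vartheta r)^{-1/2}$, with $C$ absolute. For finitely valued variables and any $r\geq0$, it follows that
$$
H(\text{sum})\ge\tfrac12\log(1+r)-C_\vartheta . \tag{A.7}
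$$

**Lemma 7.** *Let $\xi$ be a real sequence that vanishes on $S$. Suppose that each $\xi_t$ is discrete with finite entropy, and that $(\xi,S)$ is stationary under the shift by $m$. Then*
$$
H(\xi_{(0,mn]}\mid\pi_n\xi,S)=o(n).
$$

*Proof. Uniform inputs.* Let $\mathcal F\subset\mathbb R$ be finite, with $|\mathcal F|\ge2$. Given $S$, let the $z_t$ be independent, uniform on $\mathcal F$ for $t\notin S$, and zero for $t\in S$. Put
$$
h(n)=H(\pi_nz\mid S),\qquad\Delta(n)=H(z_{(0,mn]}\mid\pi_nz,S).
$$
Then $h(n)+\Delta(n)=h_0n$, where $h_0=m(1-\gamma)\log|\mathcal F|$. We first prove that $\Delta(n)=o(n)$.

For $N>n$, let $z'$ and $z''$ be the restrictions of $z$ to $(0,mn]$ and $(mn,mN]$. Put $F=\pi_Nz'$, $Z=\pi_Nz''$ and $V=\pi_nz'$. Given $S$, the variable $Z$ is independent of $(F,V)$. By (A.5), $V$ is a function of $F+Z$ and $S$, and $H(Z\mid S)=h(N-n)$. Therefore
$$
h(N)-h(n)-h(N-n)=H(F+Z\mid V,S)-H(Z\mid S)\ge0. \tag{A.8}
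$$
So $h$ is superadditive, $h(n)/n$ converges, and $\Delta(n)/n$ has a limit $\lambda$. Suppose that $\lambda>0$.

Fix $j,k\ge1$ and take $N=C_0^jn$. The left side of (A.8) is then $o(n)$. Given $(V,S)$, draw $z^{(1)},\dots,z^{(k)}$ from the conditional law of $z'$, independently of each other and of $Z$. Let $\Sigma$ be their sum. Applying (A.6) conditionally on $(V,S)$ gives
$$
H(\pi_N\Sigma\mid V,S)\le H(Z+\pi_N\Sigma\mid V,S)\le H(Z\mid S)+o(n)\le h_0N+o(n).
$$

The kernel of $\pi_N$ on $\mathbb R^{(0,mn]\setminus S}$ has dimension at most
$$
\dim\mathcal K(n,N)+\dim(U_{(0,N]}/W_{(0,N]}),
$$
because any $y$ in this space with $A_Ny\in W_{(0,N]}$ is the restriction to $S^c$ of an element of $\mathcal K(n,N)$. Given $S$, each coordinate of $\Sigma$ takes at most $(k+1)^{|\mathcal F|}$ values. A point of an $r$-dimensional affine subspace is determined by $r$ suitable coordinates. Lemmas 3 and 6 thus give
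$$
H(\Sigma\mid V,S)\le h_0C_0^jn+m(m\gamma)^j|\mathcal F|\,n\log(k+1)+o(n). \tag{A.9}
$$

For a lower bound, let $\nu_t^{(i)}$ be the conditional law of $z_t^{(i)}$ given $V$, $S$ and the earlier coordinates of $z^{(i)}$. By the chain rule, $\sum_{t=1}^{mn}\mathbb E H(\nu_t^{(i)})=\Delta(n)$. Choose $\vartheta>0$ so that a law on $\mathcal F$ with an atom of mass greater than $1-\vartheta$ has entropy at most $\lambda/(4m)$. Call a law *spread* if it has no such atom. For large $n$ we have $\Delta(n)\ge3\lambda n/4$, and hence
$$
\sum_{t=1}^{mn}\mathbb P(\nu_t^{(i)}\text{ is spread})\ge\frac{\lambda n}{2\log|\mathcal F|}.
$$

Let $k_t$ be the number of $i\le k$ for which $\nu_t^{(i)}$ is spread. Given $V$, $S$ and the earlier coordinates of all the copies, the variables $z_t^{(i)}$ are independent with laws $\nu_t^{(i)}$. We combine the chain rule, (A.7) and the concavity bound $\log(1+k_t)\ge(k_t/k)\log(1+k)$ to obtain
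$$
H(\Sigma\mid V,S)\ge\frac{\lambda n}{4\log|\mathcal F|}\log(k+1)-C_\vartheta mn. \tag{A.10}
$$
Compare (A.9) and (A.10), divide by $n\log(k+1)$, and let first $n$ and then $k$ tend to infinity. This gives
$$
\frac{\lambda}{4\log|\mathcal F|}\le m(m\gamma)^j|\mathcal F|\qquad\text{for every }j,
$$
which contradicts $\lambda>0$.

*General inputs.* Fix $\delta>0$. For a finite set $\mathcal B$ containing zero, put $y_t=\xi_t1\{\xi_t\in\mathcal B\}$. Choose $\mathcal B$ so that $H(\xi_t-y_t)\le\delta$ for all $t$. With all sequences restricted to $(0,mn]$,
$$
H(\xi\mid\pi_n\xi,S)\le mn\delta+H(y\mid\pi_ny,S).
$$
The group generated by $\mathcal B$ is free abelian of finite rank. A large box in it gives a finite set $\mathcal F$ with $\log|\mathcal F+\mathcal B|\le\log|\mathcal F|+\delta$. (If $\mathcal B=\{0\}$, any $\mathcal F$ will do.) Take $z$ as above, conditionally independent of $y$ given $S$. Then
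$$
\begin{aligned}
h_0n+mn\delta&\ge H(z+y\mid\pi_ny,S)\\
&=H(\pi_nz\mid S)+H(z+y\mid\pi_nz,\pi_ny,S)\\
&\ge h(n)+H(y\mid\pi_ny,S),
\end{aligned}
$$
where the last step conditions further on $z$. Thus $H(\xi\mid\pi_n\xi,S)\le2mn\delta+\Delta(n)$, and $\delta$ is arbitrary. ∎

### A.5. Proof of Theorem 1(a)

Property (Z) holds by Lemma 1. Given $X$, draw $\varepsilon'$ from the conditional law of $\varepsilon$, independently of $\varepsilon$, and define $S',\ell',v'$ accordingly. The pair $(\varepsilon,\varepsilon')$ is stationary under the shift by $m$. Each member has independent coordinates with law $\mu$, and $A\varepsilon=A\varepsilon'$ almost surely.

Put $\eta=\varepsilon-\varepsilon'$. Since $\mathbb E\eta_t^2=2\,\mathbb E\operatorname{Var}(\varepsilon_t\mid X)$, it suffices to prove that $\eta=0$. By (A.1),
$$
\mathbb E|A_n\eta|^2\le4\sigma^2b_n=o(n). \tag{A.11}
$$

*Step 1: $S=S'$.* Suppose not. By symmetry, $\mathbb P(t\in S_M\setminus S')>0$ for some $t$ and $M$. Let $S^\circ$ be an independent Bernoulli set whose density is positive, but so small that $S^+=S'\cup S^\circ$ has density below $1/m$. Put
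$$
J_n=(S_M\setminus S')\cap S^\circ\cap(0,mn].
$$
Then $\mathbb E|J_n|=4\beta n$ for some $\beta>0$. Since $|J_n|\le mn$, we get $\mathbb P(|J_n|\ge2\beta n)\ge2\beta/m$.

Apply Lemma 5 to $S^+$, with $\delta=\beta^2/m$. Markov's inequality gives $\limsup_n\mathbb P(\dim L_n>\beta n)\le\beta/m$. Since $\ell'_t$ has finite entropy, there are deterministic sets $\mathcal T_n$, of size at most $C^n$, that contain $\ell'_{(0,mn]}$ with probability tending to one. By (A.11), there are $\tau_n\to0$ such that $|A_n\eta|\le\tau_n\sqrt n$ with probability tending to one. The event
$$
\Omega_n=\{|J_n|\ge2\beta n,\ \dim L_n\le\beta n,\ \ell'_{(0,mn]}\in\mathcal T_n,\ |A_n\eta|\le\tau_n\sqrt n\}
$$
therefore satisfies $\liminf_n\mathbb P(\Omega_n)\ge\beta/m$.

On $\Omega_n$, the four objects $J_n$, $S'\cap(0,mn]$, $S^+\cap(0,mn]$ and $\ell'_{(0,mn]}$ have at most $C^n$ possible joint values. Fix one, say $(J,J',J^+,l)$. This also fixes $L_n$, and $J,J'$ are disjoint subsets of $J^+$. On the corresponding part of $\Omega_n$, we have $J\subset S_M$ and $\varepsilon_J\in G$, where
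$$
G=\big\{x\in\mathbb R^J:\ \operatorname{dist}\big(A_n(x+\varepsilon1_{J^c}-l),\,A_n\mathbb R^{J'}\big)\le\tau_n\sqrt n\big\}.
$$
The set $G$ depends only on the innovations outside $J$.

Let $V=\mathbb R^J\cap L_n^\perp$, so that $\dim V\ge\beta n$. If $x,x'\in G$, some $y\in\mathbb R^{J'}$ satisfies $|A_n(x-x'-y)|\le2\tau_n\sqrt n$. By Lemma 5,
$$
\operatorname{dist}(x-x'-y,L_n)\le2K\tau_n\sqrt n .
$$
The space $V$ is orthogonal to both $y$ and $L_n$. So if $x-x'\in V$, projecting on $V$ gives $|x-x'|\le2K\tau_n\sqrt n$. Apply Lemma 2 conditionally on the innovations outside $J$, and sum over the possible values of the four objects. For large $n$ this gives $\mathbb P(\Omega_n)\le C^n(2K\tau_n)^{\beta n}$, which tends to zero. This contradiction proves that $S=S'$.

*Step 2: $\ell=\ell'$.* Put $\xi=\ell-\ell'$ and $\chi=v-v'$. Given $S=S'$, the sequences $\varepsilon$ and $\varepsilon'$ have the same product law. Hence $\xi$ and $\chi$ have conditional mean zero, and
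$$
\mathbb E[\langle y,\chi\rangle^2\mid S]\le C|y1_S|^2,\qquad\mathbb E[\langle y,\xi\rangle^2\mid S]\le C|y|^2. \tag{A.12}
$$
These bounds define both pairings for all $y\in\ell^2$, as conditional mean-square limits. Since $A\eta=0$, we have $\langle\rho_T,\chi\rangle=-\langle\rho_T,\xi\rangle$ for all $T$.

We claim that $\pi_n\xi$ is a function of $S$ and $\xi_{\le0}=(\xi_t)_{t\le0}$. Fix $S$, and let $\alpha\in\mathbb R^{(0,n]}$ be orthogonal to $U_{(0,n]}$. By the definition of that space, $y=\sum_{T=1}^n\alpha_T\rho_T1_S$ belongs to the closed span of $\{\rho_T1_S:T\le0\}$. By (A.12), $\langle y,\chi\rangle$ is a mean-square limit of linear combinations of the variables $\langle\rho_T,\xi\rangle$, $T\le0$. It is therefore a function of $\xi_{\le0}$. So is
$$
\langle\alpha,A_n\xi\rangle=-\langle y,\chi\rangle-\sum_{T=1}^n\alpha_T\sum_{t\le0}a_{mT-t}\xi_t ,
$$
which proves the claim.

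Each $\xi_t$ has finite entropy. Stationarity, the claim and Lemma 7 now give
$$
nH(\xi_{(0,m]}\mid\xi_{\le0},S)=H(\xi_{(0,mn]}\mid\xi_{\le0},S)\le H(\xi_{(0,mn]}\mid\pi_n\xi,S)=o(n).
$$
Thus $\xi$ has conditional entropy rate zero given $S$, that is, $H(\xi_{(0,mn]}\mid S)=o(n)$. The $\ell_t$ are conditionally independent given $S$, so
$$
\sum_{t=1}^{mn}\mathrm I(\ell_t;\xi_t\mid S)\le\mathrm I(\ell_{(0,mn]};\xi_{(0,mn]}\mid S)=o(n).
$$
By stationarity, every term on the left vanishes. Hence $\ell_t$ and $\xi_t$ are independent given $S$, and
$$
\operatorname{Var}(\ell'_t\mid S)=\operatorname{Var}(\ell_t\mid S)+\operatorname{Var}(\xi_t\mid S).
$$
The first two variances are equal, and $\xi_t$ has conditional mean zero. Therefore $\xi=0$.

*Step 3: $v=v'$.* Now $\eta=\chi$ is supported on $S$. Apply Lemma 5 to $S$, with an arbitrary $\delta>0$. Bound the projection of $\chi_{(0,mn]}$ on $L_n$ by (A.12), and its distance from $L_n$ by Lemma 5 and (A.11). This gives
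$$
n\sum_{t=1}^m\mathbb E\chi_t^2=\mathbb E|\chi_{(0,mn]}|^2\le C\,\mathbb E\dim L_n+K^2\,\mathbb E|A_n\eta|^2\le C\delta n+o(n),
$$
where $C$ does not depend on $\delta$. Hence $\chi=0$, and so $\eta=0$. ∎

Corollary 1 follows, since $d\notin\mathbb Z$ gives $g=1$, and lattice-valued innovations have $\gamma=0$.

### A.6. Proof of Theorem 2

(a) By Theorem 1(a), $Y_t$ can be approximated arbitrarily well in mean square by a bounded continuous function $f$ of finitely many aggregates. For large $n$, we can evaluate $f$ at the corresponding $\tilde X_T$. As $\tau\to0$, the result converges in mean square to the value of $f$ at the exact aggregates. The error of the conditional mean is no larger than that of this estimator.

(b) The error of an affine estimator depends only on first and second moments, so we may take the innovations to be Gaussian. The error is then at least $\sum_{t=1}^m\mathbb E\operatorname{Var}(Y_t\mid X)$. This is positive by stationarity and Theorem 1(b), applied with $\gamma=1$.

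(c) Fix $b\ge0$. Stationarity, the independence of the innovations and the capacity bound for the Gaussian channel give
$$
n\sum_{t=1}^m\mathrm I(\varepsilon_t;\tilde X_{[1-b,1+b]})\le\mathrm I(\varepsilon_{(0,mn]};\tilde X_{[1-b,n+b]})\le\frac{n+2b}2\log\Big(1+\frac{\operatorname{Var}X_1}{\tau^2}\Big).
$$
Divide by $mn$, and let first $n$ and then $b$ tend to infinity. ∎
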